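# LOWER BOUNDS FOR VERIFYING THE AUBIN PROPERTY OF SOLUTION MAPPINGS FOR AFFINE VECTOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how hard it is to verify the Aubin property of the Pareto and weak Pareto solution mappings of an affine parametric vector variational inequality ordered by the nonnegative orthant. Suppose that the feasible set is a fixed polytope, and that the $n\times m$ matrix of criteria has full column rank at a Pareto solution whose smallest face has codimension $r$. If $r=0$ or $n-m+r\le1$, both mappings are locally constant. For all other fixed values of $n-m$ and $r$, deciding the Aubin property is $\forall\exists\mathbb R$-complete, even for one parameter, monotone criteria and box constraints. In these cases a finite exact Lipschitzian bound can be doubly exponential in $m$ for bounded integer data. Without the rank condition and with one moving constraint, two criteria make the problem $\forall\mathbb R$-hard, whereas for one criterion it lies in $\Pi_2^p$.

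**Keywords.** Aubin property; Coderivative; Computational complexity; Parametric vector variational inequality; Semialgebraic set.

## 1. INTRODUCTION

Consider a set-valued mapping $K:\mathbb R^l\rightrightarrows\mathbb R^m$, a continuous mapping $F:\mathbb R^l\times\mathbb R^m\to\mathbb R^{n\times m}$, and the cone $C=\mathbb R^n_+$. The rows of $F$ are called criteria. The associated parametric vector variational inequality (PVVI) has the Pareto solution mapping

$$S(u):=\{y\in K(u)\mid F(u,y)(x-y)\notin-C\setminus\{0\}\ \ \forall x\in K(u)\}.$$

Replacing $C\setminus\{0\}$ by $\operatorname{int}C$ gives the weak solution mapping $S^w$. The model is due to Giannessi [1]. Stability under monotonicity assumptions is studied in [2, 3], and the semialgebraic structure of solution sets in [4].

Xue, Liao, Li and Lu [5] sought verifiable coderivative conditions for the Aubin property of $S$ around $(\hat u,\hat y)$, together with a formula for the exact Lipschitzian bound. Their Theorem 4.3 assumes that $K(\hat u)$ is compact and contains $K(u)$ for nearby $u$, and that $F(\hat u,\hat y)$ has full column rank. Besides regularity and qualification conditions, it requires a gap function with locally closed graph, and it requires $0$ to be isolated in $F(\hat u,\hat y)(K(\hat u)-\hat y)$. The last condition means that $\hat y$ is an isolated feasible point. We ask whether an exact verifiable criterion can exist when compactness and full column rank are kept, but isolation and closedness are dropped.

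For one criterion and canonical perturbations, the Aubin property is equivalent to strong regularity over polyhedra [6] and over $C^2$-cone reducible sets [7]. Refined sufficient conditions for other parameterizations appear in [8]. The closest lower bounds that we know also concern one criterion. The results of [6] and the coNP-completeness of recognizing P-matrices [9] make the Aubin property coNP-hard. Li, Liu and You [10] prove NP-hardness and APX-hardness for Lipschitz constants of parametric quadratic programs.

We show that the affine vector problem is complete for the second level $\forall\exists\mathbb R$ of the real polynomial hierarchy, a class containing both $\Pi_2^p$ and $\forall\mathbb R$. For a fixed polytope and full column rank, we determine exactly which values of $n-m$ and of the codimension of the reference face give this hardness. For these values, no polynomial-time constructible algebraic qualification condition is both necessary and sufficient, unless $\exists\mathbb R=\forall\mathbb R$. We also obtain an unconditional obstruction: the exact bound of $S$ can be $2^{2^{\Omega(m)}}$ while the norm of its coderivative is zero. These results concern a prescribed parameterization, as in [5]. We make no hardness claim for canonical perturbations.

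Two devices in the proofs come from complexity theory. Evaluating a polynomial by a triangular linear system goes back to Valiant [13]. Hiding an existential quantifier in coordinates of small size, and removing a quantifier by a doubly exponential bound, are related to the work on closures and Hausdorff distances of semialgebraic sets in [11, 12].

Section 2 collects definitions and quoted results. Section 3 describes solution mappings under the rank condition and proves a realization theorem. Section 4 derives the complexity classification. Section 5 treats one and two criteria without the rank condition.

## 2. PRELIMINARIES

Norms are Euclidean unless indicated otherwise, vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones. For a polyhedron $K$, the tangent and normal cones at $y$ are $T_K(y)$ and $N_K(y)$. The reference point is always the origin.

**Definition 2.1.** For $T:\mathbb R^l\rightrightarrows\mathbb R^d$, let $\operatorname{lip}T$ be the infimum of all $L\ge0$ for which there are neighborhoods $U$ and $V$ of the origins such that

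$$\operatorname{dist}(x,T(u'))\le L\|u-u'\|\quad\text{for all }u,u'\in U,\ x\in T(u)\cap V.\tag{2.1}$$

Here $\inf\emptyset=\operatorname{dist}(x,\emptyset)=\infty$.

The definition does not require $0\in T(0)$. When $0\in T(0)$, the mapping has the Aubin property around the origin exactly when $\operatorname{lip}T<\infty$, and $\operatorname{lip}T$ is its exact Lipschitzian bound.

The coderivative $D^*T(0,0)(x^*)$ consists of all $u^*$ such that $(u^*,-x^*)$ is a limiting normal to $\operatorname{gph}T$ at the origin. If the graph is closed and contains the origin, the Mordukhovich criterion [14, Theorem 4.10] says that the Aubin property is equivalent to $D^*T(0,0)(0)=\{0\}$, and that

$$\operatorname{lip}T=\sup\{\|u^*\|\mid u^*\in D^*T(0,0)(x^*),\ \|x^*\|\le1\}.\tag{2.2}$$

**Lemma 2.1.** *Let $K(u)$ be a polyhedron and $y\in K(u)$. Then $y\in S(u)$ if and only if*

$$-F(u,y)^T\xi\in N_{K(u)}(y)\tag{2.3}$$

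*for some $\xi>0$. Likewise, $y\in S^w(u)$ if and only if (2.3) holds for some nonzero $\xi\ge0$.*

This is the scalarization theorem for the linear multiobjective problem of minimizing $x\mapsto F(u,y)x$ over $K(u)$. The first assertion is due to Isermann [15], and the second follows by separation.

**Definition 2.2.** An *affine instance* is a PVVI with rational data such that $F$ is affine in $(u,y)$, $K(u)=\{y\mid Ay\le b+Bu\}$, and $0\in S(0)$. Its binary encoding length is denoted by $\sigma$.

The classes $\exists\mathbb R$, $\forall\mathbb R$ and $\forall\exists\mathbb R$ consist of the problems reducible in polynomial time to the truth of sentences over the ordered field of reals with the indicated quantifier blocks. We use four known results.

**Proposition 2.1.**

(i) [16, 17] *Given an integer polynomial $Q$ of degree at most four, it is $\forall\exists\mathbb R$-complete to decide whether*

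$$\forall a\in[-1,1]^p\ \ \exists z\in[-1,1]^q:\quad Q(a,z)\le0.\tag{2.4}$$

(ii) [18, 19] *Given signs $\chi_{ijk}\in\{-1,1\}$ for all triples $i<j<k$ from a finite index set, it is $\exists\mathbb R$-complete to decide whether there are points $p_i\in\mathbb R^2$ with $\chi_{ijk}\det(p_j-p_i,p_k-p_i)>0$ for all triples.*

(iii) [20, Chapter 14] *A real formula of length $\sigma$ with two quantifier blocks, one free variable and polynomials of degree at most four is equivalent to a quantifier-free formula whose integer coefficients have at most $2^{\operatorname{poly}(\sigma)}$ bits.*

(iv) [21] *The truth of $\forall\exists$ sentences over the reals whose atoms are rational linear inequalities can be decided in $\Pi_2^p$.*

For (i), the negation of (2.4) is shown in [16] to be complete for the class $\exists\forall_{\le}\mathbb R$, and this class equals $\exists\forall\mathbb R$ by [17].

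## 3. SOLUTION MAPPINGS UNDER THE FULL COLUMN RANK CONDITION

We say that a PVVI has *type $(k,r)$* if $K(u)\equiv K$ is a polytope, $0\in S(0)$, $F(0,0)$ has full column rank, and

$$n-m=k,\qquad\dim N_K(0)=r.$$

Thus $k\ge0$, and $r$ is the codimension in $\mathbb R^m$ of the smallest face containing the origin. Such a problem satisfies all hypotheses of [5, Proposition 4.1] except possibly isolation. A mapping is *locally constant* if its intersection with some neighborhood of the origin is independent of $u$ near $0$.

**Proposition 3.1.** *Consider a PVVI of type $(k,r)$ with continuous $F$.*

(i) *$D^*S(0,0)(y^*)\subset\{0\}$ for every $y^*$.*

(ii) *If $r=0$ or $k+r\le1$, then $S$ and $S^w$ are locally constant.*

(iii) *If $\operatorname{gph}S$ is locally closed at the origin, then $S$ is locally constant.*

*Proof.* Near the origin, $F(u,y)$ is injective. Hence a point $y\in K$ belongs to $S(u)$ exactly when $F(u,y)v\notin-C$ for all unit vectors $v\in T_K(y)$. These vectors form a compact set that depends only on the relatively open face $\Phi$ containing $y$. Therefore, near the origin, $\operatorname{gph}S$ meets each set $\mathbb R^l\times\Phi$ in a relatively open subset.

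In particular, every regular normal to $\operatorname{gph}S$ at a nearby point has zero $u$-component. This gives (i).

For (iii), choose a small open ball around the origin. Its intersection with $\mathbb R^l\times\Phi$ is convex, and the graph is both open and closed in that intersection. So the graph contains all of it or none of it.

For (ii), let $\Phi$ be the relatively open face containing $0$. Locally we have $\Phi\subset S(u)\subset S^w(u)$. If $r=0$, then $\Phi$ is a neighborhood of $0$. Otherwise $(k,r)=(0,1)$, and the points of $K\setminus\Phi$ near $0$ are interior to $K$. At these points the square matrix $F(u,y)$ is invertible, so (2.3) forces $\xi=0$. Both mappings therefore coincide locally with $\Phi$. □

In every remaining type, an arbitrary system of polynomial inequalities can be built into the solution mapping.

**Theorem 3.1.** *Fix integers $k\ge0$ and $r\ge1$ with $k+r\ge2$. Let $P_1,\dots,P_J$ be integer polynomials on $\mathbb R^l\times\mathbb R^d$ that vanish at the origin, and put*

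$$T(u):=\{x\mid P_j(u,x)>0\ \forall j\},\qquad T^w(u):=\{x\mid P_j(u,x)\ge0\ \forall j\}.$$

*There is an affine instance of type $(k,r)$ with integer data and the following properties.*

(i) *$K$ is a box. The linear part in $y$ of each criterion is skew-symmetric, so each criterion is monotone.*

(ii) *The variable is $y=(x,\tau,\lambda,\rho)\in\mathbb R^d\times\mathbb R\times\mathbb R^E\times\mathbb R^{r-1}$, and for $(u,y)$ near the origin,*

$$y\in S(u)\iff\rho=0\ \text{ and }\ \big[\tau=0,\ \text{ or }\ \tau>0\text{ and }x\in T(u)\big].\tag{3.1}$$

*The same equivalence holds for $S^w$ and $T^w$.*

(iii) *$\operatorname{lip}S=\operatorname{lip}T$ and $\operatorname{lip}S^w=\operatorname{lip}T^w$.*

*The number $E$ is at most $J$ plus the sum of the degrees of the monomials occurring in the $P_j$. For polynomials of bounded degree, the instance is computable in polynomial time.*

*Proof.* We first construct an instance of type $(1,1)$. Write $v=(u,x)$. Choose a set $\mathcal M$ of nonconstant monomials, containing those of the $P_j$, such that every $\mu\in\mathcal M$ has a factorization

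$$\mu=v_{i(\mu)}\mu',\qquad\mu'\in\mathcal M\cup\{1\}.$$

It suffices to remove one variable at a time from each given monomial. Write $P_j=\sum_\mu c_{j\mu}\mu$ and put $E=|\mathcal M|+J$.

For $\omega=(\alpha,\beta,(\gamma_\mu)_{\mu\in\mathcal M},(\eta_j)_{j\le J})\in\mathbb R^{E+2}$, set $\pi_1=\alpha$ and $\pi_\mu=\gamma_\mu-\alpha$. Let $H(v)$ be the $(E+1)\times(E+2)$ matrix for which $H(v)\omega$ has the components

$$\beta-\alpha,\qquad\pi_\mu-v_{i(\mu)}\pi_{\mu'}\ \ (\mu\in\mathcal M),\qquad\eta_j-(\beta-\alpha)-\sum_\mu c_{j\mu}\pi_\mu\ \ (j\le J).$$

This matrix is affine in $v$. By induction on the degree, for $\nu\in\mathbb R$ the equation $H(v)\omega=(\nu,0)$ is equivalent to

$$\beta=\alpha+\nu,\qquad\gamma_\mu=\alpha(1+\mu(v)),\qquad\eta_j=\alpha P_j(v)+\nu.\tag{3.2}$$

Let $G_i$ be the coefficient matrix of $x$ in the $i$th column of $H$. Put $z=(\tau,\lambda)\in\mathbb R^{E+1}$, $y=(x,z)$, and

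$$K=[-1,1]^d\times[0,1]\times[-1,1]^E.$$

Define $F$ by requiring, for $\xi=(\omega,\theta)\in\mathbb R^{E+2}\times\mathbb R^d$,

$$F(u,y)^T\xi=\Big(\alpha\mathbf 1-\theta-\sum_i\omega_iG_i^Tz,\ \ H(u,x)\omega\Big).\tag{3.3}$$

The criteria weighted by $\theta$ are constant. The criterion weighted by $\omega_i$ has linear part $(x,z)\mapsto(-G_i^Tz,G_ix)$, which is skew-symmetric. We have $n=m+1$. By (3.2) and (3.3), the kernel of $F(u,y)^T$ is one-dimensional and is parameterized by $\alpha$. Hence $F(u,y)$ has full column rank.

Let $(u,y)$ be near the origin with $y\in K$. If $\tau=0$, condition (2.3) says that the first block of (3.3) vanishes and that $H(v)\omega=(\nu,0)$ for some $\nu\ge0$. Take $\alpha=\nu=1$. Then $\beta=2$, and all components of $\gamma$, $\eta$ and $\theta$ are close to $1$. Thus $y\in S(u)$.

If $\tau>0$, condition (2.3) says that $F(u,y)^T\xi=0$. The kernel vector with $\alpha=1$ has $\eta_j=P_j(v)$, and all its other components are close to $1$. It has a positive multiple exactly when all $P_j(v)>0$. It has a nonzero nonnegative multiple exactly when all $P_j(v)\ge0$. Lemma 2.1 now gives (ii) for type $(1,1)$.

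Two operations produce the other types. Repeating a criterion increases $n-m$ by one and changes neither solution mapping. When $n>m$, we may also append a variable $\rho\in[0,1]$ and a constant column $c>0$ outside the column space of $F(0,0)$. One of the vectors $\mathbf 1+e_i$ will do, because they form a basis of $\mathbb R^n$. Since $\langle c,\xi\rangle>0$ for every nonzero $\xi\ge0$, the new component of (2.3) says exactly that $\rho=0$. This operation decreases $n-m$ by one and increases $\dim N_K(0)$ by one.

Both operations preserve full column rank and (i). Applying the first $k+r-2$ times and then the second $r-1$ times gives type $(k,r)$.

It remains to prove (iii). We treat $S$; the argument for $S^w$ is identical. By (3.1), a nearby solution with $\tau=0$ remains a solution when $u$ changes. A nearby solution with $\tau>0$ can be adjusted by changing only $x$. Hence $\operatorname{lip}S\le\operatorname{lip}T$.

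Conversely, let (2.1) hold for $S$ with constant $L$. Fix $\tau>0$ so small that (2.1) and (3.1) apply when $\|y\|\le3\tau$. Restrict $u,u'$ to a neighborhood on which $L\|u-u'\|<\tau$. If $x\in T(u)$ and $\|x\|\le\tau$, then $y=(x,\tau,0,0)\in S(u)$. Every point of $S(u')$ at distance less than $\tau$ from $y$ has positive $\tau$-component, so its $x$-component lies in $T(u')$. It follows that $\operatorname{dist}(x,T(u'))\le L\|u-u'\|$. □

**Corollary 3.1.** *Fix $(k,r)$ as in Theorem 3.1. For every $q\ge1$ there is an affine instance of type $(k,r)$ with one parameter, $m=O(q)$, monotone criteria, box constraints and integer data bounded by an absolute constant, such that*

$$\operatorname{lip}S=\operatorname{lip}S^w=2^{2^q}.$$

*The coderivative $D^*S(0,0)$ of this instance has norm zero.*

*Proof.* Apply Theorem 3.1, in the variables $(s,x_1,\dots,x_q,h)$, to the polynomials

$$s,\qquad4x_1-s,\qquad sx_{i+1}-x_i^2\ \ (1\le i<q),\qquad x_qh-su.$$

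The bounds on the dimension and the data follow from the construction.

For points of $T(u)$ or $T^w(u)$ with $s>0$, induction gives $x_q/s\ge2^{-2^q}$. Adding $(s/x_q)(u'-u)$ to $h$ preserves the value of the last polynomial. Points with $s=0$ satisfy conditions that do not involve $u$. Thus both bounds are at most $2^{2^q}$.

Conversely, let $L$ be admissible in (2.1) for either mapping, and let $L'>L$. Fix a small $(s,x)$ at which all polynomials but the last are positive. The point $(s,x,0)$ lies in the closure of $T(0)$. So for small $u'>0$ the value of the mapping at $u'$ contains a point $(s',x',h')$ within distance $L'u'$ of $(s,x,0)$. Then

$$L'\ge h'/u'\ge s'/x_q'\longrightarrow s/x_q\qquad(u'\downarrow0).$$

The conditions on $(s,x)$ are invariant under positive scaling, and they allow $s/x_q$ to be arbitrarily close to $2^{2^q}$. This proves the lower bound. The last assertion is Proposition 3.1(i). □

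**Remark 3.1.** For $k=0$, the instances of Theorem 3.1 satisfy the qualification conditions (3.2), (4.9) and (4.11) of [5]. Indeed, $D^*F(0,0)(0)=\{0\}$, the normal cone to $\operatorname{gph}K$ is the pointed cone $\{0\}\times N_K(0)$, and $F(0,0)^T$ is injective. The right-hand side of the exact bound formula (4.12) of [5] equals zero. By Corollary 3.1, that formula cannot be freed from both the isolation and closedness assumptions, even when the Aubin property is known to hold.

## 4. COMPLEXITY OF THE AUBIN PROPERTY

We begin with an upper bound that needs no rank or monotonicity assumption.

**Proposition 4.1.** *For affine instances, deciding the Aubin property of $S$ around the origin belongs to $\forall\exists\mathbb R$. If $\operatorname{lip}S$ is finite, then $\operatorname{lip}S\le2^{2^{\operatorname{poly}(\sigma)}}$. The same statements hold for $S^w$.*

*Proof.* By Lemma 2.1, $y\in S(u)$ if and only if there are $\xi>0$ and $\mu\ge0$ such that

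$$Ay\le b+Bu,\qquad F(u,y)^T\xi+A^T\mu=0,\qquad\langle\mu,Ay-b-Bu\rangle=0.\tag{4.1}$$

For $S^w$, use $\xi\ge0$ and $\langle\mathbf 1,\xi\rangle=1$ instead.

For $L\ge1$, let $\Theta(L)$ be the following statement: whenever $u,u',y$ have norm at most $1/L$ and $y\in S(u)$, there is $y'\in S(u')$ with

$$\|y'-y\|^2\le L^2\|u'-u\|^2.$$

By (4.1), this is a $\forall\exists$ formula of polynomial length and degree at most four. If it holds for one $L$, it holds for all larger $L$. The Aubin property is equivalent to its truth for some $L$.

Apply Proposition 2.1(iii) and Cauchy's bound for the roots of an integer polynomial. They give a polynomially bounded integer $e=e(\sigma)$ such that the truth value of $\Theta$ is constant on $[L_0,\infty)$, where $L_0=2^{2^e}$. Thus the Aubin property is equivalent to $\Theta(L_0)$, and it implies $\operatorname{lip}S\le L_0$.

Finally, introduce universally quantified variables $t_0,\dots,t_e$ with the premise $t_0=2$, $t_{i+1}=t_i^2$. Substituting $t_e$ for $L_0$ turns $\Theta(L_0)$ into a $\forall\exists$ sentence of polynomial length. □

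**Theorem 4.1.** *Fix integers $k,r\ge0$, and consider affine instances of type $(k,r)$.*

(i) *If $r=0$ or $k+r\le1$, then $\operatorname{lip}S=\operatorname{lip}S^w=0$ for every instance.*

(ii) *Otherwise, deciding the Aubin property around the origin is $\forall\exists\mathbb R$-complete for each of $S$ and $S^w$. Hardness holds for instances with one parameter, monotone criteria and box constraints in which the exact bound of the mapping concerned is either $0$ or $\infty$.*

*Proof.* Part (i) follows from Proposition 3.1, and membership in (ii) from Proposition 4.1. For hardness, take a sentence (2.4), with $p,q\ge1$ after adding unused variables. Define

$$\widetilde Q(s,a,h,z):=s^4h^4Q(a/s,z/h).$$

This is an integer polynomial, homogeneous of degree four in $(s,a)$ and also in $(h,z)$. By Theorem 3.1, it suffices to construct mappings $T$ and $T^w$ whose bounds are $0$ when (2.4) is true and $\infty$ when it is false.

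If (2.4) is false, compactness gives $\varepsilon>0$ and a nonempty open set $O\subset(-1,1)^p$ such that $Q\ge\varepsilon$ on $O\times[-1,1]^q$. In that case put

$$W:=\{(s,a)\mid0<s<\varepsilon,\ a/s\in O\}.$$

This set is open and has the origin in its closure.

*The Pareto solution mapping.* For $u\in\mathbb R$, let $T(u)$ consist of all $(s,a,h,z)$ such that

$$\begin{gathered}s\pm a_i>0\ \ (i\le p),\qquad h^2-z_j^2>0\ \ (j\le q),\\ h+u^2>0,\qquad h\big(s^5h^4-\widetilde Q(s,a,h,z)\big)>0.\end{gathered}\tag{4.2}$$

The first line implies $s>0$ and $h\ne0$. The last inequality then means

$$h\big(s-Q(a/s,z/h)\big)>0.$$

Suppose that (2.4) is true, and let $(s,a,h,z)\in T(u)$. If $h>-(u')^2$, this point belongs to $T(u')$. Otherwise $-u^2<h\le-(u')^2$, and we put $\kappa=(u')^2/u^2\in[0,1)$. We claim that $(s,a,\kappa h,\kappa z)$ lies in the closure of $T(u')$.

For $u'\ne0$, it satisfies (4.2) with $u'$ in place of $u$. For $u'=0$, sentence (2.4) and continuity give $\bar z\in(-1,1)^q$ with $Q(a/s,\bar z)<s$. Then $(s,a,t,t\bar z)\in T(0)$ for every $t>0$, and letting $t\downarrow0$ proves the claim.

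In the second case $\|(h,z)\|\le\sqrt{q+1}\,u^2$. So in both cases

$$\operatorname{dist}\big((s,a,h,z),T(u')\big)\le\sqrt{q+1}\,|u+u'|\,|u-u'|.$$

Hence $\operatorname{lip}T=0$.

Suppose that (2.4) is false. Points of $T(0)$ satisfy $h>0$ and $Q(a/s,z/h)<s$, so none of them has $(s,a)\in W$. On the other hand, for any fixed $(s,a)\in W$,

$$(s,a,-u^2/2,0)\in T(u)\qquad(u\ne0).$$

The distance from this point to $T(0)$ stays bounded away from zero as $u\to0$. Since $(s,a)$ can be chosen arbitrarily small, $\operatorname{lip}T=\infty$.

*The weak solution mapping.* Here we use a different system. Let $T^w(u)$ consist of all $(s,a,z)$ such that

$$s\pm a_i\ge0\ \ (i\le p),\qquad u^2\pm z_j\ge0\ \ (j\le q),\qquad-\widetilde Q(s,a,u^2,z)\ge0.$$

With $D=\{(s,a)\mid\|a\|_\infty\le s\}$, we have $T^w(0)=D\times\{0\}$. For $u\ne0$, homogeneity gives

$$T^w(u)=\{(s,a,u^2\bar z)\mid(s,a,\bar z)\in T^w(1)\}.\tag{4.3}$$

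If (2.4) is true, the projection of $T^w(1)$ onto the variables $(s,a)$ is all of $D$. This includes $(s,a)=0$, where $\widetilde Q$ vanishes. Thus (4.3) also holds for $u=0$, and every point of $T^w(u)$ is within $\sqrt q\,|u+u'|\,|u-u'|$ of $T^w(u')$. Hence $\operatorname{lip}T^w=0$.

If (2.4) is false, then $W\times\{0\}\subset T^w(0)$, while for $u\ne0$ no point of $T^w(u)$ has $(s,a)\in W$. Hence $\operatorname{lip}T^w=\infty$.

All polynomials in both systems vanish at the origin and have bounded degree. Theorem 3.1 therefore gives polynomial-time reductions. □

For affine data, the sufficient conditions of [5] can be written as an implication

$$\Psi(\zeta,\zeta')\ \Longrightarrow\ \zeta=0,\tag{4.4}$$

where $\Psi$ is a Boolean combination of rational polynomial inequalities in multiplier vectors. The next corollary limits every refinement of this form.

**Corollary 4.1.** *Fix $k\ge0$ and $r\ge1$ with $k+r\ge2$, and consider affine instances of type $(k,r)$.*

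(i) *Unless $\exists\mathbb R=\forall\mathbb R$, no polynomial-time procedure assigns to every instance a condition (4.4) equivalent to the Aubin property of $S$ around the origin. The same holds for $S^w$.*

(ii) *Deciding whether $D^*S^w(0,0)(0)=\{0\}$ is $\forall\exists\mathbb R$-complete.*

*Proof.* Condition (4.4) is a universal sentence. A procedure as in (i) would give $\exists\mathbb R\subset\forall\exists\mathbb R\subset\forall\mathbb R$, and taking complements gives equality. For (ii), the graph of $S^w$ is closed because $K$ is fixed and closed and $F$ is continuous. The Mordukhovich criterion and Theorem 4.1 therefore apply. □

## 5. PROBLEMS WITH ONE OR TWO CRITERIA

Full column rank requires at least as many criteria as variables. We now drop this condition and allow the feasible set to move. With one criterion, the graph of the solution mapping is a finite union of polyhedra, and standard estimates apply.

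**Proposition 5.1.** *For affine instances with $n=1$, deciding the Aubin property of $S=S^w$ around the origin belongs to $\Pi_2^p$. If $\operatorname{lip}S$ is finite, then $\operatorname{lip}S\le2^{\operatorname{poly}(\sigma)}$.*

*Proof.* Call a polyhedron *small* if it is defined by inequalities that each have encoding length $\operatorname{poly}(\sigma)$. Equivalently, it is generated by points and directions of such length [22, Theorem 10.2]. Setting $\xi=1$ in (4.1) and fixing the complementarity pattern shows that $\operatorname{gph}S$ is a finite union of small polyhedra.

Each regular normal cone to the graph is an intersection of normal cones to these polyhedra, and is therefore small. There are finitely many such cones, and the limiting normal cone at the origin is a union of some of them. If the Aubin property holds, each cone in this union meets $\{(u^*,y^*)\mid\|y^*\|_\infty\le1\}$ in a bounded small polyhedron. Formula (2.2) gives $\operatorname{lip}S\le2^{\operatorname{poly}(\sigma)}$.

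On a cube of radius $\delta=2^{-\operatorname{poly}(\sigma)}$, every defining inequality that is not tight at the origin keeps its sign. So the graph agrees there with a cone. Choose an integer $L=2^{\operatorname{poly}(\sigma)}$ exceeding the preceding bound after conversion to maximum norms.

By homogeneity of the cone, the Aubin property is equivalent to the following sentence: whenever $u,u',y$ have maximum norm at most $\delta/(3L)$ and $y\in S(u)$, some $y'\in S(u')$ satisfies $\|y'-y\|_\infty\le L\|u'-u\|_\infty$. Writing complementarity as disjunctions makes all atoms linear, so Proposition 2.1(iv) applies. □

A second criterion introduces only one weight. Nevertheless, different ranges of this weight can test many different quadratic inequalities.

**Theorem 5.1.** *For affine instances with $n=2$ and $l=1$, deciding the Aubin property around the origin is $\forall\mathbb R$-hard for each of $S$ and $S^w$. This remains true when $F$ is independent of $u$, only one constraint depends on $u$, $K(0)$ is compact, and $K(u)\subset K(0)$ for all $u$.*

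*Proof.* Each inequality in Proposition 2.1(ii) has the form $ab+a'b'<0$, where $a,b,a',b'$ are linear forms in the coordinates of the points. It holds exactly when a new variable $c$ can be chosen with $c>ab$ and $-c>a'b'$. We thus obtain a system

$$c_j(x)>a_j(x)b_j(x),\qquad j=1,\dots,M,\tag{5.1}$$

with integer linear forms, whose solvability is $\exists\mathbb R$-hard. If it is solvable, it has arbitrarily small solutions: multiply the coordinates of the points by $\varepsilon$ and the new variables by $\varepsilon^2$.

Consider the polytope

$$X:=\{(s,x)\mid\|x\|_\infty\le s\le1,\ \ |a_j(x)|\le s,\ \ |b_j(x)|\le s\ \ \forall j\}.$$

For $t\in[0,3M+3]$, put $t_j=t-3j$. Define $g(t,s,x)\in\mathbb R^{3M}$ by its components

$$\begin{aligned}g_j^\pm&=s(t_j^2-t^2)\pm\big(st_j-a_j(x)\big),\\ g_j^0&=s(t_j^2-t^2)+c_j(x)-t_jb_j(x).\end{aligned}$$

Since $t_j^2-t^2=9j^2-6jt$, the vector $g$ is affine in $t$ and linear in $(s,x)$.

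Let $Z(s,x)$ be the set of vectors $v$ in the standard simplex of $\mathbb R^{3M}$ such that all $v_j^\pm$ vanish and, for some $t\in(0,3M+3)$, $v$ is supported on the minimal components of $g(t,s,x)$. We claim that, for $(s,x)\in X$,

$$Z(s,x)=\emptyset\iff s>0\text{ and }x/s\text{ solves (5.1)}.\tag{5.2}$$

If $s=0$, then $g=0$ and $Z(s,x)\ne\emptyset$. Otherwise, homogeneity lets us assume $s=1$. If $x$ solves (5.1), then $|b_j|\le1$ gives, for every $t$ and $j$,

$$g_j^0-\min\{g_j^+,g_j^-\}=(c_j-a_jb_j)+|t_j-a_j|-b_j(t_j-a_j)>0.$$

No component $g_j^0$ is minimal, so $Z(1,x)=\emptyset$.

If instead $c_j\le a_jb_j$ for some $j$, take $t=3j+a_j\in(0,3M+3)$. Then

$$g_j^0+t^2\le g_j^\pm+t^2=a_j^2\le1.$$

For $i\ne j$ we have $|t_i|\ge2$, and therefore

$$g_i^\pm+t^2\ge t_i^2-|t_i|-1\ge1.$$

So some component with superscript $0$ is minimal, and the corresponding vertex of the simplex belongs to $Z(1,x)$. This proves (5.2).

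Now take $y=(s,x,\rho,w)$ and

$$K(u):=X\times[-1,1]\times\{w\in[0,1]^{3M}\mid\langle\mathbf 1,w\rangle\ge u\}.$$

Let the two criteria be $\Phi_0$ and $\Phi_{3M+3}$, where

$$\Phi_t(y):=\Big(0,\ 0,\ \sum_j(w_j^++w_j^-),\ \mathbf 1+g(t,s,x)\Big).$$

These data have the stated form. By Lemma 2.1, $y\in S(u)$ exactly when $y$ minimizes $\langle\Phi_t(y),\cdot\rangle$ over $K(u)$ for some $t\in(0,3M+3)$.

Near the origin, $\rho$ is interior to its interval, which forces all $w_j^\pm$ to vanish. Also $\mathbf 1+g>0$. Consequently, for small $(u,y)$ with $(s,x)\in X$,

$$y\in S(u)\iff\begin{cases}w=0,&u\le0,\\ w\in uZ(s,x),&u>0.\end{cases}\tag{5.3}$$

If (5.1) is unsolvable, $Z$ is nonempty throughout $X$. Both cases of (5.3) then read $w\in\max\{u,0\}Z(s,x)$. Keeping $(s,x,\rho)$ and the chosen element of $Z(s,x)$ fixed shows that $\operatorname{lip}S\le1$.

If (5.1) is solvable, choose a solution $\bar x$ with $(1,\bar x)\in X$. For each small $s>0$, the point $(s,s\bar x,0,0)$ belongs to $S(0)$. By (5.2), $Z$ is empty on a neighborhood of $(s,s\bar x)$ in $X$. The distance from this point to $S(u)$ thus stays bounded away from zero as $u\downarrow0$, and $\operatorname{lip}S=\infty$.

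For $S^w$, let $t$ range over the closed interval $[0,3M+3]$. The proof of (5.2) and the remaining argument are unchanged. □

**Remark 5.1.** Unless $\forall\mathbb R\subset\Pi_2^p$, two is the smallest number of criteria for which Theorem 5.1 holds. The exact complexity for a fixed $n\ge2$ is not determined here.
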